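\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\defn}{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DTC}{\mathsf{DTC}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\data}{\mathsf{data}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\diff}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
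\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\title{Continuous Diffusion Models Adapt to Intrinsic Dependence\\ in an Unknown Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked diffusion language models can be sampled in a number of steps governed by the total correlation (TC) or the dual total correlation (DTC) of the data. Such guarantees rely on a given decomposition of the data into tokens. Real-valued data has no preferred coordinates, and a distribution with independent components in one basis can have TC and DTC proportional to the dimension in another.
We show that the basis does not have to be known or learned. We construct a sampler for ordinary Gaussian diffusion on $\bR^d$ that makes $\wt O(K)$ score evaluations and has total variation error $\wt O(\sD/K+\esc)$. Here $\sD$ is the smallest TC or DTC of the slightly smoothed data \emph{over all orthonormal bases}, and $\esc$ is the usual $L^2$ score error. The only assumption on the data is a finite second moment, and the dimension enters only through logarithms.
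Under a worst-case version of $\sD$, the cost of the same sampler is polylogarithmic in the inverse accuracy. By a known lower bound, the linear dependence on $\sD$ cannot be improved at this level of robustness to score error.
The proof rests on two facts. The probability flow of any bounded reweighting of a product distribution is analytic at a scale that depends only logarithmically on $d$. An analytic score can be recovered accurately from an $L^2$-accurate estimate by interpolation along a random curve.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model generates a sample by calling a trained denoiser many times, and the number of calls determines the cost of inference. For masked diffusion language models (DLMs), this number is controlled by how strongly the tokens depend on one another. \citet{chen2025} and \citet{zhao2026} showed that $K$ steps incur a Kullback--Leibler (KL) error of $\wt O(\TC/K)$ or $\wt O(\DTC/K)$, and the randomized schedules of \citet{zhao2026} achieve this without any estimate of these quantities. Randomness that belongs to a single token is free: it does not matter how large the entropy of the data is.

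This paper asks whether the same is true of the Gaussian diffusion models used for images, audio and other real-valued data.

\subsection{Dimension versus dependence}

\paragraph{Prior theory on continuous diffusion sampling.}
For a general distribution on $\bR^d$, a number of calls nearly linear in $d$ suffices \citep{benton2024}. The ambient dimension can be replaced by an intrinsic dimension $d_\star$, defined through covering numbers \citep{li2024,liang2025,ccdr2026}, or by entropic and rate-distortion quantities \citep{aghapour2026,wainwright2026}. Recently, \citet{settling2026} determined the worst-case complexity in terms of $d_\star$. It is $\wt\Theta(d_\star)$ if the sampling error must be comparable to the score error, and $\wt\Theta(\sqrt{d_\star})$ if the scores are polynomially more accurate.

\paragraph{Gap.}
These measures charge for the randomness of the data, whether or not it creates any dependence. If $X=Q\zeta$, with $Q$ orthogonal and $\zeta$ a vector of independent signs, then all of them are of order $d$.

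The theory of DLMs does not fill the gap, for two reasons. First, a mask predictor returns the whole conditional law of each token, whereas a score returns one number per coordinate. Second, and more seriously, the useful coordinates of real-valued data are not given. They may be principal components, wavelet coefficients, or the unknown sources of an independent component model. A sampler that updates the \emph{observed} coordinates independently pays for their dependence, which can be of order $d$ even for a Gaussian. Learning the right basis is not an option, since it has $d(d-1)/2$ parameters and each call returns $d$ numbers. This leads to the following question.
\begin{center}
\emph{Can a diffusion sampler pay only for the dependence that remains in the best basis,\\ without knowing that basis?}
\end{center}

\subsection{Our contributions}

We show that it can. Let $\sD$ be the minimum of TC and DTC of the smoothed data over all orthonormal bases. We give one sampler that reaches total variation error $\varepsilon+\wt O(\esc)$ with
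\[
\wt O\big(1+\sD/\varepsilon\big)\quad\text{score evaluations}
\]
for every distribution with a finite second moment (Theorem~\ref{thm:avg}). Neither the score nor its estimate is assumed to be Lipschitz.
Suppose next that the data distribution is bounded by $e^{D}$ times a sum of at most $e^{D}$ product distributions in a common unknown basis. Then the same sampler needs only
\[
(1+D)\cdot\mathrm{polylog}(d/\varepsilon)\quad\text{score evaluations}
\]
(Theorem~\ref{thm:max}). Since $\sD\lesssim d_\star$, the first bound recovers the rate $\wt O(d_\star/\varepsilon)$. It remains valid when arbitrary full-dimensional noise with independent components is added to the low-dimensional data.

Both theorems follow from a local statement (Proposition~\ref{prop:main}). The sampler pays only for the part of each reverse transition that is not dominated by twice a product distribution. The basis of that product distribution may change with the step and with the sample.

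\subsection{Related work}

\paragraph{Dependence-adaptive discrete diffusion.}
Besides the work above, \citet{lavenant2025} and \citet{dmitriev2026a} analyze masked diffusion, and \citet{dmitriev2026b} treat uniform and remasking diffusion. The closest result to ours is that of \citet{chenwang2026}, who obtain KL error $\wt O(\DTC/K)$ for Gaussian diffusion on token sequences. Their alphabet is finite and their coordinates are known. Our accounting of TC and DTC follows the telescoping arguments of this literature, including the use of a reverse data-processing inequality by \citet{chenwang2026}. The inequality that we need (Lemma~\ref{lem:fisher}) is a variant of one due to \citet{jiang2009}. Randomizing the length of a step is an idea we take from \citet{zhao2026}, although it serves a different purpose here.

\paragraph{High-order samplers.}
Polynomial collocation was applied to sampling by \citet{lee2018} and to diffusion models by \citet{gatmiry2026}. The latter require a Lipschitz score estimate with sub-exponential errors, and their cost is governed by the radius of the support. \citet{settling2026} combine polynomial extrapolation of the probability flow with rejection sampling, using steps inversely proportional to the Frobenius norm of the posterior covariance. That norm is of order $\sqrt d$ for the rotated signs above. Faster rates are also known for isotropic Gaussian mixtures \citep{lcw2025} and under smoothness assumptions \citep{zhang2025}.

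Two components of our sampler appear in empirical work: running a flow past the target level and adding noise back \citep{xu2023}, and drawing a stochastic transition with an inner flow \citep{holderrieth2025}. Our way of evaluating the score is modeled on the random self-reduction of polynomials \citep{beaver1990}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm on $\bR^d$ or $\bC^d$, and $x_{-i}$ for the vector $x$ without its $i$-th coordinate. The letter $Z$, with or without decorations, denotes a standard Gaussian variable or vector, and $\varphi$ denotes its density. We set $x_+\defn\max\{x,0\}$. The symbols $C$ and $c$ denote positive absolute constants that may change from line to line. The notation $\wt O$ hides powers of the logarithmic parameter $n$ defined in \eqref{eq:n}.

\section{Preliminaries}

\paragraph{Diffusion process.}
Let $X\sim p_\data$ take values in $\bR^d$, with $\E\|X\|^2\le R^2$. As usual, the target is the law $p_\sigma$ of $X+\sigma Z$ for a small $\sigma>0$. We index the reverse process by its signal-to-noise ratio \citep{montanari2023}:
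\[
Y_t\defn tX+B_t,\qquad m_t(y)\defn\E[X\mid Y_t=y],
\]
where $B$ is a Brownian motion independent of $X$. Thus $Y_T/T\sim p_\sigma$ for $T\defn\sigma^{-2}$. Let $(\cF_t)$ be the filtration of $Y$. The value $Y_t$ is sufficient for $X$ given $\cF_t$, and $\diff Y_t-m_t(Y_t)\diff t$ is the increment of an $(\cF_t)$-Brownian motion, called the innovation. By Tweedie's formula, evaluating $m_t$ is equivalent to evaluating the score at noise variance $1/t$.

\paragraph{Score estimate.}
The sampler has access to a measurable estimate $\wh m_t$ of $m_t$. For the starting time $t_0$ specified below, its error is
\begin{equation}\label{eq:score}
\esc^2\defn\int_{t_0}^{T}\E\big\|\wh m_t(Y_t)-m_t(Y_t)\big\|^2\diff t .
\end{equation}
After the change of variables $\tau=1/t$, this is the standard score matching loss integrated over the noise variance $\tau$.

\paragraph{Information-theoretic measures.}
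For a random vector $V\in\bR^d$, with $\mathsf h$ denoting differential entropy,
\[
\TC(V)\defn\sum_i\mathsf h(V_i)-\mathsf h(V),\qquad
\DTC(V)\defn \mathsf h(V)-\sum_i\mathsf h(V_i\mid V_{-i}).
\]
See \citet{austin2020} for background. We call a distribution a \emph{product in the basis $Q$} if it is the law of $Q\zeta$, where $Q$ is orthogonal and $\zeta$ has independent coordinates.

\begin{definition}\label{def:D}
Let $X'\defn X+\frac\sigma2Z$. The \emph{intrinsic dependence} of $p_\data$ is
\[
\sD\defn\inf_{Q\text{ orthogonal}}\min\big\{\TC(Q^\top X'),\ \DTC(Q^\top X')\big\}.
\]
The \emph{worst-case intrinsic dependence} $\sD_\infty$ is the infimum of all $D\ge0$ such that $p_\data\le e^{D}(\nu_1+\dots+\nu_N)$ as measures, for some $N\le e^D$ distributions $\nu_\theta$ that are products in a common basis.
\end{definition}

\section{Main results}

\subsection{Sampling scheme}

The inputs are an integer $K$, a tolerance $\delta\in(0,1/2)$, and an even integer
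\begin{equation}\label{eq:n}
n\ge C_0\log\frac{dK(2+R/\sigma)}{\delta},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. We assume $K\ge n^{13}$ throughout.

\paragraph{Outer schedule.}
Set $t_0\defn\min\{T/2,\delta^2/R^2\}$, $\kappa\defn2n/K$, and
\[
t_{k+1}\defn t_k+h_k,\qquad h_k\defn\min\{\kappa t_k,\ (T-t_k)/4\}.
\]
The sampler starts from $y\sim\cN(0,t_0I)$ and applies the transition below with $(t,h)=(t_k,h_k)$ for $k=0,1,\dots$. It stops at the first $k$ with $T-t_k\le e^{-n}T$ and outputs $y/t_k$, whose law we call $p_\out$. Since $T/t_0\le e^n$, there are at most $K$ steps with $h_k=\kappa t_k$, followed by at most $4n$ shorter ones.

\paragraph{One transition.}
Let $x_\ell\defn\cos\frac{(2\ell-1)\pi}{2n}$, $1\le\ell\le n$, be the Chebyshev nodes, and let $L_\ell$ be their Lagrange polynomials. Put $\phi_\ell\defn x_\ell/4$, $J\defn n^3$ and $b_j\defn(1+n^{-2})^{j-J}$, so that $b_0\le2^{-n}$ and $b_J=1$. Given $(t,h,y)$, the transition has three steps.

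\begin{itemize}
\item \emph{Step 1: draw a random look-ahead.} Draw $a>0$ with $a^2$ uniform on $[2h,4h]$, and draw independent $Z_0,\dots,Z_J,Z'\sim\cN(0,I)$. Define
\[
\wh v(u,w)\defn a\,\wh m_{t+a^2u^2}(y+auw),\qquad v_0\defn ay/t .
\]
\item \emph{Step 2: extend a polynomial path.} Start from $w^{(0)}(u)\defn Z_0+uv_0$. For $j=0,\dots,J-1$, put $u_\ell\defn b_jx_\ell$ and compute
\begin{align}
V_\ell&\defn\sum_{\ell'=1}^nL_{\ell'}(0)\;\wh v\Big(u_\ell\cos\phi_{\ell'},\ w^{(j)}(u_\ell)\cos\phi_{\ell'}+Z_{j+1}\sin\phi_{\ell'}\Big),\label{eq:V}\\
w^{(j+1)}(u)&\defn Z_0+\int_0^u\sum_{\ell=1}^nL_\ell(u'/b_j)\,V_\ell\diff u'.\label{eq:picard}
\end{align}
\item \emph{Step 3: add noise back.} Return
\begin{equation}\label{eq:renoise}
y+\frac ha\,w^{(J)}(1)+\sqrt{h-h^2/a^2}\;Z'.
\end{equation}
\end{itemize}

Each transition makes $n^5$ calls, so the total is at most $2Kn^5$. All other work consists of linear combinations of vectors.

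To explain the construction, let $v$ be the field $\wh v$ built from the exact denoiser. The flow $\dot w=v(u,w)$ carries $Z_0$ to the law of $uaX+Z$ given $Y_t=y$. If $w^{(J)}(1)$ were the endpoint of this flow, then \eqref{eq:renoise} would be an exact draw of $Y_{t+h}$. The update \eqref{eq:picard} is a Picard iteration on an interval that grows slowly, which keeps every query near the true trajectory.

An $L^2$ bound does not control $\wh v$ at a point chosen by the algorithm. For this reason \eqref{eq:V} never queries the point of interest. It queries a random curve through that point, at places where enough fresh noise has been mixed in, and interpolates back to the angle $0$.

\begin{remark}
The scheme commutes with rotations. The best basis is used only in the analysis.
\end{remark}

\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:avg}
There is an absolute constant $C$ such that, for every $p_\data$ with $\E\|X\|^2\le R^2$ and every estimate $\wh m$, the sampler makes at most $2Kn^5$ calls and satisfies
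\[
\TV(p_\sigma,p_\out)\le n^{C}\Big(\frac{\sD}{K}+\esc\Big)+\delta .
\]
\end{theorem}

\begin{theorem}\label{thm:max}
There is an absolute constant $C$ such that, if in addition $K\ge n^{C}(1+\sD_\infty)$, then
\[
\TV(p_\sigma,p_\out)\le n^{C}\esc+\delta .
\]
\end{theorem}

We point out three consequences.
\begin{itemize}
\item \emph{Number of calls.} Error $\varepsilon+\wt O(\esc)$ is reached with $\wt O(1+\min\{\sD/\varepsilon,\sD_\infty\})$ calls. The dimension appears only through $n$, both in the cost and in the factor multiplying $\esc$.

\item \emph{Adaptivity.} One sampler covers TC, DTC and all bases at once. As in \citet{zhao2026}, the budget $K$ is an input, and no other choice depends on the dependence structure.

\item \emph{Optimality in $\sD$.} \citet[Theorem~1.2(i)]{settling2026} prove the following for $R^2=d$ and $\sigma,\eta\in(0,1]$. Any sampler that reaches Hellinger distance $1/10$ whenever $\sup_{t\le T}t\,\E\|\wh m_t(Y_t)-m_t(Y_t)\|^2\le\eta/100$ needs $\Omega(\eta d)$ calls. We always have $\sD\le I(X;X')=\wt O(d)$. Taking $\eta$ inverse polylogarithmic shows that no sampler with error $\varepsilon+\wt O(\esc)$ can use $\wt O(1+\sD^{1-c})$ calls for a small constant $\varepsilon$.
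\end{itemize}

The following examples show when $\sD$ and $\sD_\infty$ are small.
\begin{itemize}
\item \emph{Independent components.} If $X=Q\zeta$ with independent $\zeta_i$, then $\sD=\sD_\infty=0$. The components may be discrete, multimodal or heavy-tailed. Minimizing over $Q$ matters even for Gaussians. If $X\sim\cN(0,I+\Pi)$ and $\Pi$ is an orthogonal projection with diagonal entries $1/2$, then $\TC(X)=\DTC(X)=\frac d4\log\frac98$, while $\sD=0$.

\item \emph{Global constraints and reweighting.} If $\nu$ is a product in some basis, then $\sD\le\KL(p_\data\|\nu)$ by data processing. If $p_\data$ is $\nu$ conditioned on an \emph{arbitrary} event of probability $e^{-D}$, then $\sD_\infty\le D$.

\item \emph{Latent structure with full-dimensional noise.} Suppose the coordinates of $Q^\top X$ are independent given a latent variable $S$. Conditioning reduces entropy, so $\DTC(Q^\top X')\le I(S;X')$. In particular, let $X=S+Q\zeta$, with $S,\zeta_1,\dots,\zeta_d$ independent and the support of $S$ covered by $N$ balls of radius $\rho$. Then
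\[
\sD\le I\big(S;S+\tfrac\sigma2Z\big)\le\log N+2\rho^2/\sigma^2 .
\]
The case $\zeta=0$ gives $\sD\lesssim d_\star$. Also, any mixture of $N$ products in a common basis has $\sD_\infty\le\log N$.
\end{itemize}

\section{Analysis}

The constant $C_0$ in \eqref{eq:n} is chosen last. We may therefore assume that $n$ exceeds any given absolute constant, and we absorb factors $(dKn)^C$ into terms of the form $e^{-cn}$ without comment.

Put $\lambda\defn n^6\kappa\le2n^{-6}$, and call $[t_k,(1+\lambda)t_k]$ the $k$-th \emph{window}. It contains all the times queried in step $k$. Since $(1+\kappa)^{n^6}\ge1+\lambda$ and there are at most $4n$ short steps,
\begin{equation}\label{eq:overlap}
\text{all windows lie in $[t_0,2T]$, and each point lies in at most $2n^6$ of them.}
\end{equation}

\subsection{Analysis for average dependence (Proof of Theorem~\ref{thm:avg})}

\paragraph{Step 1: Comparing a transition with a product distribution.}
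Fix $(t,h,y)$ and $a$, and put $U\defn\sqrt{\lambda t}/a\ge n^3/2$. A \emph{reference} at $(t,y)$ is the law $\nu$ of $y/t+Q\zeta$, where $Q$ is orthogonal and the $\zeta_i$ are independent with $|\zeta_i|\le\sqrt{n/t}$.

Let $q_u$ be the density of $uaX+Z$ given $Y_t=y$, and let $\bar q_u$ be its density when $X\sim\nu$. The \emph{defect} of the reference is
\[
\alpha\defn\int(q_U-2\bar q_U)_+ .
\]
It does not depend on $a$, because $Ua=\sqrt{\lambda t}$. Given a measurable choice of a reference for each step and each $y$, let $\alpha_k$ be the expected defect at $(t_k,Y_{t_k})$.

\begin{proposition}\label{prop:main}
For every such choice of references, $\TV(p_\sigma,p_\out)\le n^C\big(\sum_k\alpha_k+\esc\big)+3\delta/4$.
\end{proposition}

To prove this we discard the defect. Suppose $\alpha\le1/2$, and let $W$ have density $\min\{q_U,2\bar q_U\}/(1-\alpha)$. For $|u|<U$, let $\wt q_u$ be the density of
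\[
W_u\defn(u/U)\,W+\sqrt{1-u^2/U^2}\;Z .
\]
The same operation turns $q_U$ into $q_u$ and $\bar q_U$ into $\bar q_u$. Hence $\wt q_u\le2q_u$. Moreover,
\begin{equation}\label{eq:OU}
W_u\cos\phi+Z''\sin\phi\sim\wt q_{u\cos\phi}\qquad\text{for real $\phi$ and independent $Z''$.}
\end{equation}
Define $\wt v(u,w)\defn\E[\partial_uW_u\mid W_u=w]$, which is smooth in $(u,w)$. For $u\neq0$, Tweedie's formula gives
\begin{equation}\label{eq:tweedie}
\wt v(u,w)=\frac{w+\nabla\log\wt q_u(w)}{u},\qquad v(u,w)=\frac{w+\nabla\log q_u(w)}{u}.
\end{equation}
The densities $\wt q_u$ solve the continuity equation for the locally Lipschitz, integrable field $\wt v$. By \citet[Proposition~8.1.8]{ags2008}, the solution of
\[
\dot{\wt w}(u)=\wt v(u,\wt w(u)),\qquad \wt w(0)=Z_0,
\]
exists almost surely on $[-1,1]$ and satisfies $\wt w(u)\sim\wt q_u$.

\paragraph{Step 2: Analyticity of the flow.}
The density of $W$ is at most $4\bar q_U$, but it is otherwise arbitrary. Our main structural lemma shows that this is enough for analyticity. Its proof is in Appendix~\ref{app:analytic}.

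\begin{lemma}\label{lem:analytic}
Suppose $\alpha\le1/2$ and fix $a$. With probability at least $1-e^{-cn}$ over $Z_0,\dots,Z_J$, the following hold for all $1\le j\le J$, $u\in[-1,1]$ and $w\in\bR^d$ with $\|w-\wt w(u)\|\le1/10$.
\begin{enumerate}
\item[(a)] The velocity $\dot{\wt w}$ extends holomorphically to the disk of radius $4$, where it stays within distance $\sqrt d$ of $v_0$.
\item[(b)] The map $\phi\mapsto\wt v(u\cos\phi,\,w\cos\phi+Z_j\sin\phi)$ extends holomorphically to $|\phi|\le1$, where it stays within distance $\sqrt d$ of $v_0$.
\item[(c)] $\|\wt v(u,w)-\dot{\wt w}(u)\|\le(C/n)\,\|w-\wt w(u)\|$.
\end{enumerate}
\end{lemma}

\paragraph{Step 3: Error of one transition.}
The sampler queries $\wh v$ instead of $\wt v$. The difference has two parts. The score error is controlled in $L^2$, and the effect of the defect is controlled in $L^1$. Keeping them apart is what yields the rate $\sD/K$ in total variation, instead of its square root. Let
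\[
\cE\defn\int_t^{t+4h}\E\big[\|\wh m_s(Y_s)-m_s(Y_s)\|^2\,\big|\,Y_t=y\big]\diff s .
\]

\begin{lemma}\label{lem:step}
Suppose $\alpha\le1/2$. There are random variables $A,A'\ge0$ and an event $\cG$, all determined by $(a,Z_0,\dots,Z_J)$, such that $\|w^{(J)}(1)-\wt w(1)\|\le\min\{1,A+A'\}$ on $\cG$, and
\[
\E A^2\le n^C\cE+e^{-cn},\qquad \E A'+\bP(\cG^{\mathrm c})\le n^C(\alpha+\cE)+e^{-cn}.
\]
\end{lemma}

We prove this lemma in Appendix~\ref{app:step} and deduce Proposition~\ref{prop:main} in Appendix~\ref{app:chain}.

\paragraph{Step 4: Bounding the defects by TC and DTC.}
For $s\ge t$, let $\bar m_s$ be the posterior mean under the prior $\nu$ after observing the increment $Y_s-y$. That is, $\bar m_s$ is the mean of $\nu$ reweighted by $\exp(\langle Y_s-y,x\rangle-(s-t)\|x\|^2/2)$. The next two lemmas are proved in Appendices~\ref{app:drift} and~\ref{app:avg}.

\begin{lemma}\label{lem:drift}
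For every reference,
\[
\alpha\le\bP\Big\{\int_t^{(1+\lambda)t}\|m_s(Y_s)-\bar m_s\|^2\diff s>\frac1{8n}\,\Big|\,Y_t=y\Big\}+e^{-n}.
\]
\end{lemma}

\begin{lemma}\label{lem:avg}
For every orthogonal $Q$, the references can be chosen so that
\[
\sum_k\alpha_k\le\frac{Cn^{19}}{K}\min\big\{\TC(Q^\top X'),\DTC(Q^\top X')\big\}+e^{-cn}.
\]
\end{lemma}

Theorem~\ref{thm:avg} follows from Proposition~\ref{prop:main} and Lemma~\ref{lem:avg} by taking the infimum over $Q$.

\subsection{Analysis for worst-case dependence (Proof of Theorem~\ref{thm:max})}

Steps 1--3 are unchanged. In Step 4 we replace the bound on the mean by a tail bound, proved in Appendix~\ref{app:max}.

\begin{lemma}\label{lem:max}
If $K\ge n^C(1+\sD_\infty)$ for a large enough $C$, the references can be chosen so that $\sum_k\alpha_k\le e^{-cn}$.
\end{lemma}

Together with Proposition~\ref{prop:main}, this proves Theorem~\ref{thm:max}.

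\section{Discussion}

Adaptation to intrinsic dependence does not require tokens. A standard score estimate is enough to sample at a cost governed by the dependence in the best orthonormal basis, although the sampler makes far too few calls to identify that basis.

Several questions remain. First, with polynomially more accurate scores, the bound $\wt O(\sqrt{d_\star})$ of \citet{settling2026} is better than ours when $\sD\gg\sqrt{d_\star}$. We have not proved a bound of order $\sqrt{\sD}$ in that regime. Second, our logarithmic factors are large, and we have not tested the sampler numerically. It would be useful to know whether the low-order solvers used in practice share some of its adaptivity. Third, Proposition~\ref{prop:main} lets the basis vary with the sample and the noise level, whereas our theorems use a single basis. A global measure of dependence that exploits this freedom could cover nonlinear changes of coordinates.

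\appendix

\section{Proof of main lemmas}

\subsection{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}

A rotation does not change the law of $(Z_0,\dots,Z_J)$. Subtracting $y/t$ from $X$ replaces $\wt w(u)$ by $\wt w(u)-uv_0$ and $\wt v(u,w)$ by $\wt v(u,w+uv_0)-v_0$, and it maps the curves in (b) to curves of the same form. We may therefore assume $Q=I$ and $v_0=0$. Under $\nu$, the vector $\xi\defn aX$ then has independent coordinates, with
\[
|\xi_i|\le r\defn a\sqrt{n/t}\le n^{-5},\qquad Ur=\sqrt{\lambda n}\le1 .
\]

\paragraph{Step 1: The product flow.}
Let $\Omega\defn\{(u,w)\in\bC^2:|u|\le20,\ |w|\le10\sqrt n\}$ and $\cZ_i(u,w)\defn\E e^{uw\xi_i-u^2\xi_i^2/2}$. Then $\bar q_u(w)=\varphi(w)\prod_i\cZ_i(u,w_i)$. On $\Omega$ the exponent has modulus at most $n^{-4}$, so $|\cZ_i-1|\le2n^{-4}$. The velocity field $\bar v$ of $\bar q_u$ has coordinates
\[
\bar v_i(u,w_i)=\E\big[\xi_ie^{uw_i\xi_i-u^2\xi_i^2/2}\big]/\cZ_i(u,w_i).
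\]
These are holomorphic on $\Omega$, with $|\bar v_i|\le2r$ and $|\partial_w\bar v_i|\le Cr^2$. Let $\bar w$ be the flow of $\bar v$ started at $Z_0$. It acts coordinatewise, and $\bar w(u)\sim\bar q_u$ for real $u$.

Condition on the event that all coordinates of $Z_0,\dots,Z_J$ have modulus at most $\sqrt n$. This event has probability at least $1-e^{-cn}$, and the coordinates stay independent. By the Picard--Lindel\"of theorem for holomorphic equations, $\bar w_i$ extends to $|u|\le8$ with $|\bar w_i(u)-Z_{0,i}|\le16r$. Fix $j$ and put
\[
\Phi(u,\phi)\defn\bar w(u)\cos\phi+Z_j\sin\phi .
\]
Since $\cosh(3/2)<2.4$, the point $(u\cos\phi,\Phi_i+z_i)$ lies in the interior of $\Omega$ whenever $|u|\le8$, $|\phi|\le3/2$ and $|z_i|\le1$.

\paragraph{Step 2: A moment bound for the density ratio.}
Let $\pi_i$ be the $i$-th marginal of $\bar q_U$. Let $g$ be the density of $W$ with respect to $\pi\defn\bigotimes_i\pi_i$, so that $0\le g\le4$ and $\int g\diff\pi=1$. With $\rho\defn u/U$, the ratio $g_u\defn\wt q_u/\bar q_u$ equals
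\[
g_u(w)=\int g(x)\prod_ik_i(u,w_i;x_i)\,\pi(\mathrm dx),\qquad
k_i(u,w;x)\defn\frac{\exp\Big(\frac{2\rho wx-\rho^2(w^2+x^2)}{2(1-\rho^2)}\Big)}{\sqrt{1-\rho^2}\;\cZ_i(u,w)} .
\]
For real $(u,w)$, the measure $k_i\pi_i$ is the conditional law of a coordinate at level $U$ given its value $w$ at level $u$.

On $\Omega$ we have $|\rho|\le40n^{-3}$, and hence $|\log k_i|\le Cn^{-5/2}(1+x^2)$. The measure $\pi_i$ is the law of a standard Gaussian plus a variable bounded by $1$. It follows that $g_u(w)$ is holomorphic when all $(u,w_i)\in\Omega$, and that on $\Omega$
\begin{equation}\label{eq:kernel}
\|k_i(u,w;\cdot)-1\|_{L^2(\pi_i)}\le Cn^{-5/2},\qquad\int k_i(u,w;\cdot)\diff\pi_i=1 .
\end{equation}
The second relation extends from real arguments by the identity theorem.

Let $z_1,\dots,z_d$ be independent and uniform on the unit circle. For fixed $(u,\phi)$, define an operator from $L^2(\pi_i)$ to functions of $(Z_{0,i},Z_{j,i},z_i)$ by
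\[
\mathsf T_i\psi\defn\int\psi(x)\,k_i\big(u\cos\phi,\ \Phi_i(u,\phi)+z_i;\,x\big)\,\pi_i(\mathrm dx).
\]
Let $\psi$ have mean zero and unit norm. By \eqref{eq:kernel}, $\mathsf T_i1=1$ and $|\mathsf T_i\psi|\le Cn^{-5/2}$. We claim that
\begin{equation}\label{eq:mean}
|\E\,\mathsf T_i\psi|\le e^{-cn}\qquad\text{for }|u|\le6,\ |\phi|\le5/4 .
\end{equation}
By the mean value property, we may set $z_i=0$ in this expectation. Suppose first that $u,\phi\in[-1,1]$. Without the conditioning of Step 1, $\Phi\sim\bar q_{u\cos\phi}$, so $\mathsf T_i\psi$ is distributed as a conditional expectation of $\psi$. It then has mean zero and second moment at most $1$. By Cauchy--Schwarz, the conditioning changes its mean by at most $e^{-cn}$.

For complex arguments, $\E\,\mathsf T_i\psi$ is holomorphic and bounded by $1$ on $\{|u|<8\}\times\{|\phi|<3/2\}$. We use the two-constants theorem \citep{ransford1995}: a holomorphic function bounded by $1$ on a disk, and by $\epsilon\le1$ on a fixed segment inside it, is bounded by $\epsilon^{c}$ on a fixed smaller disk. Applying it in each variable in turn gives \eqref{eq:mean}.

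Lemma~\ref{lem:tensor} now applies. For each $(u,\phi)$ as in \eqref{eq:mean}, the function
\[
F(u,\phi,z)\defn g_{u\cos\phi}\big(\Phi(u,\phi)+z\big)-1=\Big(\bigotimes_i\mathsf T_i\Big)g-1
\]
satisfies $(\E|F|^n)^{1/n}\le C/n$, where the expectation is over $Z_0$, $Z_j$ and $z$.

\paragraph{Step 3: A uniform bound.}
Let $f$ be holomorphic on the closed unit polydisk, and let $\|z\|\le1/2$. Cauchy--Schwarz applied to the Taylor series of $f$ gives
\[
|f(z)|^2\le\|f\|^2_{L^2(\text{torus})}\prod_i(1-|z_i|^2)^{-1}\le\tfrac43\|f\|^2_{L^2(\text{torus})}.
\]
The constant does not depend on $d$. Combine this with Cauchy's formula on the circles $|u|=6$ and $|\phi|=5/4$, and then with Minkowski's inequality. We find that the supremum of $|F|$ over
\[
|u|\le5,\qquad|\phi|\le1,\qquad\|z\|\le1/2
\]
has $L^n$ norm at most $C/n$. By Markov's inequality and a union bound over $j$, all these suprema are at most $C/n$, with a larger $C$, except with probability $Je^{-n}$. Assume from now on that they are.

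\paragraph{Step 4: Putting everything together.}
We have $g_0\equiv1$, and $|\cos\phi|\ge1/2$ for $|\phi|\le1$. Hence $\log(1+F)/(u\cos\phi)$ is holomorphic on the set of Step 3, and the maximum principle in $u$ bounds it by $C/n$. Let $\Xi(u,\phi,z)$ be its gradient in $z$. By Cauchy's estimates, on $\|z\|\le1/4$ the map $\Xi$ has norm at most $C/n$ and is $(C/n)$-Lipschitz in $z$. By \eqref{eq:tweedie},
\begin{equation}\label{eq:split}
\wt v(u\cos\phi,\Phi+z)=\bar v(u\cos\phi,\Phi+z)+\Xi(u,\phi,z).
\end{equation}
The right-hand side is a holomorphic extension of the left. It has norm at most $2r\sqrt d+C/n\le\sqrt d$ and is $(C/n)$-Lipschitz in $z$.

The difference $z(u)\defn\wt w(u)-\bar w(u)$ solves
\[
\dot z=\bar v(u,\bar w+z)-\bar v(u,\bar w)+\Xi(u,0,z),\qquad z(0)=0 .
\]
The right-hand side is holomorphic and has norm at most $C/n$ for $|u|\le5$ and $\|z\|\le1/4$. So $z$ extends to $|u|\le4$ with $\|z(u)\|\le C/n$. Parts (a) and (c) follow from \eqref{eq:split} with $\phi=0$. Part (b) follows from \eqref{eq:split} with $z=(w-\bar w(u))\cos\phi$, whose norm is at most $(1/10+C/n)\cosh1<1/4$. \qed

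\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\paragraph{Step 1: A deterministic recursion.}
Let $e_j\defn\sup_{u\in[-b_j,b_j]}\|w^{(j)}(u)-\wt w(u)\|$. For a query $(u',w')$ made in \eqref{eq:V}, define
\[
\beta\defn|u'|\,\|(\wh v-v)(u',w')\|,\qquad\beta'\defn|u'|\,\|(v-\wt v)(u',w')\| .
\]
Let $\beta_j$ be the maximum of $\beta+\beta'$ over the $n^2$ queries of stage $j$. These queries have $|u'|\ge b_j/(2n)$.

Work on the event of Lemma~\ref{lem:analytic}. Part (a) gives $e_0\le2^{-n}\sqrt d$. Suppose $e_j\le n^{-2}$. Lemma~\ref{lem:interp}, applied to the map in part (b) with $\phi=x/4$, together with part (c), gives
\[
\|V_\ell-\dot{\wt w}(u_\ell)\|\le\sqrt n\cdot\frac{2n\beta_j}{b_j}+\frac Cn\,e_j+e^{-cn}.
\]
Now apply Lemma~\ref{lem:interp} to $x\mapsto\dot{\wt w}(b_jx)$ and integrate. Since $b_{j+1}=(1+n^{-2})b_j\le\min\{1,2b_j\}$, we obtain
\begin{equation}\label{eq:rec}
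e_{j+1}\le\tfrac12e_j+4n^2\beta_j+e^{-cn}.
\end{equation}

With sums running over all $n^5$ queries, and $j$ denoting the stage of a query, define
\[
A_0^2\defn\sum\mathbf 1\{e_j\le n^{-2}\}\min\{\beta^2,1\},\qquad
A_0'\defn\sum\mathbf 1\{e_j\le n^{-2}\}\min\{\beta',1\}.
\]
Let $\cG$ be the intersection of the event of Lemma~\ref{lem:analytic} with $\{A_0+A_0'\le n^{-5}\}$. On $\cG$, the bound $e_j\le n^{-2}$ implies $\beta_j\le A_0+A_0'$. By \eqref{eq:rec} and induction,
\[
e_j\le8n^2(A_0+A_0')+2e^{-cn}\le n^{-2}\qquad\text{for all }j\le J .
\]
Set $A\defn8n^2A_0$ and $A'\defn8n^2A_0'+2e^{-cn}$. By Markov's inequality, it remains to prove
\begin{equation}\label{eq:A0}
\E A_0^2\le Cn^5\cE+e^{-cn},\qquad \E A_0'\le Cn^6\alpha+e^{-cn}.
\end{equation}

\paragraph{Step 2: Each query is nearly a true sample.}
If $0\le\psi\le1$ and $\|\eta\|\le n^{-1/2}$, splitting according to whether the Gaussian likelihood ratio exceeds $e^2$ gives
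\[
\E\psi(Z+\eta)\le e^2\,\E\psi(Z)+\bP\{\langle\eta,Z\rangle>3/2\}\le e^2\,\E\psi(Z)+e^{-n}.
\]
A query point of stage $j$ can be written as
\[
w'=\wt w(u_\ell)\cos\phi_{\ell'}+(Z_{j+1}+\eta)\sin\phi_{\ell'},\qquad
\eta\defn\big(w^{(j)}(u_\ell)-\wt w(u_\ell)\big)\cot\phi_{\ell'} .
\]
The variables $\eta$, $\wt w$ and $e_j$ are determined by $(a,Z_0,\dots,Z_j)$. If $e_j\le n^{-2}$, then $\|\eta\|\le4ne_j\le n^{-1/2}$. Using \eqref{eq:OU} and $\wt q_{u'}\le2q_{u'}$, we conclude that
\begin{equation}\label{eq:typical}
\E\big[\mathbf 1\{e_j\le n^{-2}\}\,\psi(w')\,\big|\,a\big]\le2e^2\int\psi\,q_{u'}+e^{-n}.
\end{equation}

Put $s\defn t+a^2u'^2$. If $w'\sim q_{u'}$, then $y+au'w'$ has the law of $Y_s$ given $Y_t=y$. Moreover, $s-t$ is uniform on $[2hu'^2,4hu'^2]$. So for every function $f\ge0$,
\begin{equation}\label{eq:randomtime}
\E_a\big[(s-t)f(s)\big]\le2\int_t^{t+4h}f .
\end{equation}
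Since $\beta^2=(s-t)\|(\wh m_s-m_s)(y+au'w')\|^2$, the first bound in \eqref{eq:A0} follows from \eqref{eq:typical} and \eqref{eq:randomtime}.

\paragraph{Step 3: The effect of the defect.}
Condition on $Y_t=y$. Mark the path $Y$ with probability $\min\{1,2\bar q_U/q_U\}$, evaluated at $(Y_{(1+\lambda)t}-y)/\sqrt{\lambda t}$. Let $P_s$ be the conditional probability of a mark given $\cF_s$. This is a continuous martingale with values in $[0,1]$ and $P_t=1-\alpha$.

Given its endpoints, the path on the window is a Brownian bridge. Therefore $P_s=(1-\alpha)(\wt q_u/q_u)(w)$ when $s=t+a^2u^2$ and $Y_s=y+auw$. Let $\Delta_s$ be the gradient of $\log P_s$ with respect to $Y_s$. By It\^o's formula, $\diff\langle P\rangle_s=P_s^2\|\Delta_s\|^2\diff s$. By \eqref{eq:tweedie}, $\beta'=\sqrt{s-t}\,\|\Delta_s\|$ at the corresponding query.

Put $\Sigma^2\defn\int_t^{t+4h}\|\Delta_s\|^2\diff s$, and let $\alpha<x\le1/2$. Stop the process when $1-P_s$ reaches $x$, or at time $t+4h$, and call this time $\tau$. The level $x$ is reached with probability at most $\alpha/x$. Up to time $\tau$ we have $P_s\ge1/2$, so
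\[
\tfrac14\,\E\int_t^{\tau}\|\Delta_s\|^2\diff s\le\E(1-P_\tau)^2\le x\alpha .
\]
Hence $\bP\{\Sigma>x\}\le5\alpha/x$. This implies $\bP\{\Sigma>x\}\le10\alpha/x$ for all $x\in(0,1]$. Integrating over $x\in[e^{-n},1]$ gives
\[
\E\min\{\Sigma,1\}\le10n\alpha+e^{-n}.
\]
For a fixed path, \eqref{eq:randomtime} and Jensen's inequality give $\E_a\min\{\sqrt{s-t}\,\|\Delta_s\|,1\}\le\min\{\sqrt2\,\Sigma,1\}$. With \eqref{eq:typical}, this proves the second bound in \eqref{eq:A0}. \qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:chain}

We may assume $\esc\le1$. The KL divergence of $Y_{t_0}$ from $\cN(0,t_0I)$ is at most $t_0R^2/2$. Starting the sampler from $Y_{t_0}$ therefore changes its law by at most $\delta/2$. At the final time $t$, the law of $Y_t/t$ is within $C\sqrt d\,e^{-n}$ of $p_\sigma$. It remains to compare the transitions.

We realize the exact chain $(Y_{t_k})$ as follows. At state $y$, draw $a,Z_0,\dots,Z_J,Z'$ and toss an independent coin. The coin succeeds with probability $1-\alpha$ if $\alpha\le1/2$, and it fails otherwise. On success, move to \eqref{eq:renoise} with $\wt w(1)$ in place of $w^{(J)}(1)$. By \eqref{eq:OU}, the increment divided by $\sqrt h$ then has density $\wt q_{\sqrt h/a}$. The exact density is $q_{\sqrt h/a}\ge(1-\alpha)\wt q_{\sqrt h/a}$. On failure, draw from the remaining part of the exact transition. Let $\bP$ be the joint law of the states, the coins and the variables $a,Z_0,\dots,Z_J$ of all steps.

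Call a step \emph{regular} if its coin succeeds and $\cG$ holds. Let $\bP'$ be the law obtained by using $w^{(J)}(1)$ in regular steps and changing nothing else. The sampler can be coupled with $\bP'$ until the first irregular step. So the distance between the output of the sampler and that of the exact chain is at most
\[
\TV(\bP,\bP')+\bP'\{\text{some step is irregular}\}\le2\,\TV(\bP,\bP')+\bP\{\text{some step is irregular}\}.
\]
By \eqref{eq:overlap} and $t_k+4h_k\le T$, the expected values of $\cE$ sum to at most $2n^6\esc^2$. A coin fails with probability at most $2\alpha$. By Lemma~\ref{lem:step}, the last probability is thus at most $n^C(\sum_k\alpha_k+\esc^2)+e^{-cn}$.

The law $\bP'$ arises from $\bP$ by shifting the Gaussian $Z_k'$ of step $k$ by a vector $\eta_k$ that is determined before $Z_k'$ is drawn. In irregular steps $\eta_k=0$, and we set $A_k=A_k'=0$. In regular steps $\|\eta_k\|\le\min\{1,A_k+A_k'\}$, because $h/a\le\sqrt{h-h^2/a^2}$. The likelihood ratio is $\exp\sum_k(\langle\eta_k,Z_k'\rangle-\|\eta_k\|^2/2)$, and $(1-e^x)_+\le|x|$. Therefore
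\[
\TV(\bP,\bP')\le\E\Big|\sum_k\langle\eta_k,Z_k'\rangle\Big|+\frac12\sum_k\E\|\eta_k\|^2 .
\]
Split $\eta_k$ into two parallel vectors, of norms at most $A_k$ and $\min\{1,A_k'\}$. Use orthogonality of martingale increments for the first part and the triangle inequality for the second. This gives
\[
\TV(\bP,\bP')\le\Big(\sum_k\E A_k^2\Big)^{1/2}+\sum_k\E A_k^2+2\sum_k\E A_k'\le n^C\Big(\sum_k\alpha_k+\esc\Big)+e^{-cn}.
\]
By \eqref{eq:n}, the terms $e^{-cn}$ add up to at most $\delta/4$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

The defect is at most the probability, under $q_U$, that $q_U/\bar q_U>2$. Let $\Delta_s\defn m_s(Y_s)-\bar m_s$, and let $B'$ be the innovation. By It\^o's formula, the logarithm of this likelihood ratio equals
\[
\int\langle\Delta_s,\mathrm dB'_s\rangle+\frac12\int\|\Delta_s\|^2\diff s,
\]
with both integrals over the window. If $\int\|\Delta_s\|^2\diff s\le1/(8n)$, the ratio can exceed $2$ only if the martingale term exceeds $1/2$. By the exponential martingale inequality, these two events hold together with probability at most $e^{-n}$. \qed

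\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

After a rotation we may assume $Q=I$. Let $\cB_i\defn[y_i/t-\sqrt{n/t},\ y_i/t+\sqrt{n/t}]$. As the reference at $(t,y)$, take the product over $i$ of the laws of $X_i$ given $Y_t=y$ and $X_i\in\cB_i$. Here and below, conditioning on an interval of probability zero is read as placing a point mass at its center.

\paragraph{Step 1: Express TC and DTC through estimation errors.}
Define
\[
M(\tau,s)\defn\sum_i\E\big(X_i-\E[X_i\mid Y_{\tau,i},Y_{s,-i}]\big)^2 ,
\]
which is nonincreasing in $s$ and at most $d/\tau$. For $V\defn Y_{4T}$, which has the law of $4TX'$, we have
\[
\TC(V)=\sum_iI(X_i;V_i)-I(X;V),\qquad \DTC(V)=I(X;V)-\sum_iI(X_i;V_i\mid V_{-i}).
\]
The I-MMSE formula \citep{guo2005} states that the derivative of mutual information in the signal-to-noise ratio is half the minimum mean-square error. Hence
\begin{equation}\label{eq:immse}
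\TC(X')=\frac12\int_0^{4T}\!\big[M(\tau,0)-M(\tau,\tau)\big]\diff\tau,\qquad
\DTC(X')=\frac12\int_0^{4T}\!\big[M(\tau,\tau)-M(\tau,4T)\big]\diff\tau .
\end{equation}

For $s\ge t$, orthogonality of conditional expectations gives
\[
G(s,t)\defn M(s,t)-M(s,s)=\sum_i\E\big(\E[X_i\mid Y_s]-\E[X_i\mid Y_t,Y_{s,i}]\big)^2 .
\]
Since $\bar m_{s,i}=\E[X_i\mid Y_t,Y_{s,i},X_i\in\cB_i]$, Lemma~\ref{lem:trunc} yields $t\,\E\|m_s(Y_s)-\bar m_s\|^2\le2tG(s,t)+e^{-cn}$. Put $t_k'\defn(1+\lambda)t_k$ and $\Gamma_k\defn t_k\sup_{t_k\le s\le t_k'}G(s,t_k)\le d$. By Lemma~\ref{lem:drift} and Markov's inequality,
\begin{equation}\label{eq:alphaGamma}
\alpha_k\le16n\lambda\,\Gamma_k+e^{-cn}.
\end{equation}

\paragraph{Step 2: Two bounds on $G$.}
We claim that for $s\ge t$,
\begin{align}
sG(s,t)&\le4n\int_s^{2s}\big[M(\tau,t)-M(\tau,s)\big]\diff\tau+e^{-cn},\label{eq:fwd}\\
sG(s,t)&\le Cn^5\int_0^{s}\big[M(\tau,t)-M(\tau,s)\big]\diff\tau+e^{-cn}.\label{eq:bwd}
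\end{align}
It suffices to treat one coordinate $i$. Write $S\defn Y_{t,-i}$ and $S'\defn(Y_{t,-i},Y_{s,-i})$. Let $\gamma(\tau)$ be the contribution of coordinate $i$ to $M(\tau,t)-M(\tau,s)$. By the I-MMSE formula,
\[
I(Y_{\tau,i};S'\mid S)=I(X_i;Y_{\tau,i}\mid S)-I(X_i;Y_{\tau,i}\mid S')=\frac12\int_0^\tau\gamma .
\]

For \eqref{eq:fwd}, let $\chi\defn(Y_{2s,i}-2Y_{s,i})/\sqrt{2s}$, which is standard Gaussian. The increment $B_{2s,i}-B_{s,i}$ is independent of $(Y_{s,i},S')$. Therefore
\[
s\gamma(s)=2\,\E\big(\E[\chi\mid Y_{s,i},S']-\E[\chi\mid Y_{s,i},S]\big)^2 .
\]
Split $\chi$ according to whether $|\chi|\le\sqrt n$, and apply Pinsker's inequality to the bounded part. This gives $s\gamma(s)\le8n\,I(\chi;S'\mid S,Y_{s,i})+e^{-cn}$. By the chain rule and sufficiency, this mutual information equals $\frac12\int_s^{2s}\gamma$.

For \eqref{eq:bwd}, let $f_1$ and $f_2$ be the densities of $Y_{s,i}/\sqrt s$ given $S'$ and given $S$, and let $F\defn\log(f_2/f_1)$. By Tweedie's formula, $s\gamma(s)=\E F'(Y_{s,i}/\sqrt s)^2$. The variable $F'(Y_{s,i}/\sqrt s)$ is a difference of two conditional expectations of a standard Gaussian, so capping its square at $n$ changes the mean by at most $e^{-cn}$. By considering whether $f_2\ge f_1/4$, one checks that
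\begin{equation}\label{eq:elem}
f_1\le2\sqrt{f_1f_2}+4\big(\sqrt{f_1}-\sqrt{f_2}\big)^2 .
\end{equation}
Lemma~\ref{lem:fisher} and the inequality $\int(\sqrt{f_1}-\sqrt{f_2})^2\le\KL(f_1\|f_2)$ now give
\[
\int f_1\min\{F'^2,n\}\le Cn^5\,\KL(f_1\|f_2)+e^{-cn}.
\]
The mean of $\KL(f_1\|f_2)$ is $\frac12\int_0^s\gamma$, which proves \eqref{eq:bwd}.

\paragraph{Step 3: Telescope over the windows.}
Let $t_k\le s\le t_k'$. For $\tau\ge s$ we have $t_k\wedge\tau=t_k$ and $t_k'\wedge\tau\ge s$. Hence \eqref{eq:fwd} implies
\[
\Gamma_k\le4n\int_0^{4T}\big[M(\tau,t_k\wedge\tau)-M(\tau,t_k'\wedge\tau)\big]\diff\tau+e^{-cn}.
\]
By \eqref{eq:overlap} and monotonicity, the integrands sum over $k$ to at most $2n^6[M(\tau,0)-M(\tau,\tau)]$. By \eqref{eq:immse}, $\sum_k\Gamma_k\le Cn^7\,\TC(X')+e^{-cn}$.

For $\tau\le s$, monotonicity gives
\[
M(\tau,t_k)-M(\tau,s)\le\mathbf 1\{\tau\ge t_k\}\,G(\tau,t_k)+\big[M(\tau,t_k\vee\tau)-M(\tau,t_k'\vee\tau)\big].
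\]
Hence \eqref{eq:bwd} implies
\[
\Gamma_k\le Cn^5\lambda\,\Gamma_k+Cn^5\int_0^{4T}\big[M(\tau,t_k\vee\tau)-M(\tau,t_k'\vee\tau)\big]\diff\tau+e^{-cn}.
\]
Since $Cn^5\lambda\le1/2$, the first term can be moved to the left. The integrands sum over $k$ to at most $2n^6[M(\tau,\tau)-M(\tau,4T)]$, so $\sum_k\Gamma_k\le Cn^{11}\,\DTC(X')+e^{-cn}$.

Substituting either bound into \eqref{eq:alphaGamma}, with $\lambda=2n^7/K$, completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}

Take $D\le\sD_\infty+1$ and $\nu_1,\dots,\nu_N$ as in Definition~\ref{def:D}, and rotate so that their common basis is the standard one. Let $\bP_\theta$ be the law of $(X,Y)$ when $X\sim\nu_\theta$. Split $p_\data$ into $N$ pieces, with the $\theta$-th piece at most $e^D\nu_\theta$. This defines a label $\Theta$ such that
\begin{equation}\label{eq:dom}
\bP\{(X,Y)\in\cdot\,,\ \Theta=\theta\}\le e^D\,\bP_\theta .
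\end{equation}

Fix $t=t_k$, and let $\cB_i$ be as in Appendix~\ref{app:avg}. For each $\theta$, take the posterior under $\bP_\theta$ given $Y_t=y$, and condition each coordinate on $\cB_i$. This is a reference, and we denote its updated mean by $\bar m_s^\theta$. We use the reference whose label $\theta^*$ maximizes the density of $Y_t$ at $y$. Fix a time $s$ in the window.

\paragraph{Step 1: Plausible labels have close means.}
Fix $\theta$ and $\theta'$. Let $f_{1}$ and $f_{2}$ be the densities of $Y_{s,i}/\sqrt s$ under $\bP_\theta$ and $\bP_{\theta'}$. Put $F\defn\log(f_2/f_1)$ and $H_i(s)\defn\int(\sqrt{f_1}-\sqrt{f_2})^2$. The heat equation, integration by parts and Lemma~\ref{lem:fisher} give
\[
sH_i'(s)=\frac14\int\sqrt{f_1f_2}\,F'^2\le Cn^5H_i(s)+e^{-cn}.
\]
Since $\lambda\le2n^{-6}$, Gr\"onwall's inequality gives $H_i(s)\le2H_i(t)+e^{-cn}$ throughout the window.

Let $\psi_i\defn t(\bar m_{s,i}^\theta-\bar m_{s,i}^{\theta'})^2\in[0,4n]$. It is a function of $(Y_{t,i},Y_{s,i})$, so the $\psi_i$ are independent under $\bP_\theta$. Let $f_1^+$ and $f_2^+$ be the densities of this pair under $\bP_\theta$ and $\bP_{\theta'}$. Their ratio depends only on $Y_{s,i}$, so \eqref{eq:elem} gives
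\[
\E_\theta\psi_i\le2\int\sqrt{f_1^+f_2^+}\;\psi_i+16nH_i(s).
\]
In the integral, replace the two truncated means by the untruncated posterior means. By Cauchy--Schwarz and Lemma~\ref{lem:trunc}, this costs a factor $3$ and an additive $e^{-cn}$. By Tweedie's formula, the squared difference of the untruncated means is $F'^2/s$. Lemma~\ref{lem:fisher} then yields
\[
\E_\theta\psi_i\le Cn^5H_i(t)+e^{-cn}.
\]

Put $H\defn\sum_iH_i(t)$. If $H>6D+2n$, the Bhattacharyya bound gives
\[
\bP_\theta\{\theta^*=\theta'\}\le\prod_i\big(1-H_i(t)/2\big)\le e^{-3D-n}.
\]
Otherwise, the inequality $\E_\theta\exp(\sum_i\psi_i/(4n))\le\exp(\sum_i\E_\theta\psi_i/(2n))$ gives
\[
\bP_\theta\Big\{\sum_i\psi_i>Cn^5(D+n)\Big\}\le e^{-3D-n}.
\]
We sum over the $N^2\le e^{2D}$ pairs and use \eqref{eq:dom}. With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:labels}
t\,\|\bar m_s^\Theta-\bar m_s^{\theta^*}\|^2\le Cn^5(D+n).
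\end{equation}

\paragraph{Step 2: Domination moves the mean only slightly.}
Let $\iota\defn\mathbf 1\{X\in\prod_i\cB_i\}$, so that $\bP\{\iota=0\}\le e^{-cn}$. Put $\wh X\defn\E[X\mid\cF_s,\Theta,\iota]$. Let $\varrho\le1$ be the density of the left side of \eqref{eq:dom} with respect to the right side, and let $\bar\varrho\defn\E_\theta[\varrho\mid\cF_s,\iota=1]$. Then
\[
\bP\{\Theta=\theta,\ \iota=1,\ \bar\varrho\le e^{-2D-n}\}\le e^{-D-n},
\]
and these probabilities sum to at most $e^{-n}$.

Outside these events, the law of $X$ given $\cF_s$, $\Theta=\theta$ and $\iota=1$ has density at most $e^{2D+n}$ with respect to the updated reference with label $\theta$. By Hoeffding's lemma, that reference is sub-Gaussian with variance proxy $n/t$ in every direction. The variational formula for KL divergence gives
\begin{equation}\label{eq:hoeff}
t\,\|\wh X-\bar m_s^\Theta\|^2\le2n(2D+n).
\end{equation}

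\paragraph{Step 3: Putting everything together.}
Write $\bar m_s=\bar m_s^{\theta^*}$. By \eqref{eq:labels} and \eqref{eq:hoeff}, we have $t\|\wh X-\bar m_s\|^2\le D'\defn Cn^5(D+n)$, except with probability $e^{-cn}$. Since $\wh X-Y_t/t$ is a conditional expectation of $-B_t/t$, and $\bar m_s\in\prod_i\cB_i$, we also have $t^2\,\E\|\wh X-\bar m_s\|^4\le C(nd)^2$. By Jensen's inequality and Cauchy--Schwarz,
\[
\E\big(t\|m_s(Y_s)-\bar m_s\|^2-D'\big)_+\le\E\big(t\|\wh X-\bar m_s\|^2-D'\big)_+\le e^{-cn}.
\]
The assumption on $K$ ensures that $\lambda D'\le1/(16n)$. Integrate over the window, and apply Markov's inequality and Lemma~\ref{lem:drift}. This gives $\alpha_k\le e^{-cn}$ for each of the at most $2K$ steps. \qed

\section{Proof of auxiliary lemmas}

\subsection{Chebyshev interpolation}

\begin{lemma}\label{lem:interp}
Let $n$ be even and large, and let $x$ be real with $|x|\le1+n^{-2}$. Then $|x_\ell|\ge1/n$ for all $\ell$, and $\sum_\ell|L_\ell(x)|\le\sqrt n$. If a vector-valued function $f$ is holomorphic on the disk of radius $4$ and stays within distance $M$ of a constant there, then
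\[
\Big\|f(x)-\sum_\ell L_\ell(x)f(x_\ell)\Big\|\le4\sqrt n\,2^{-n}M,\qquad
\|f'(0)\|\le n^{3/2}\Big(\max_\ell\|f(x_\ell)\|+2^{1-n}M\Big).
\]
\end{lemma}

\begin{proof}
The nodes closest to $0$ are $\pm\sin\frac{\pi}{2n}$. We use three classical facts \citep{rivlin1990}. The Lebesgue constant of the nodes on $[-1,1]$ is at most $1+\frac2\pi\log n$. A polynomial of degree less than $n$ that is bounded by $1$ on $[-1,1]$ is bounded at $x$ by $\cosh(n\,\mathrm{arccosh}(1+n^{-2}))<3$. Its derivative at $0$ has modulus at most $n$.

The first two facts give $\sum_\ell|L_\ell(x)|\le3(1+\log n)\le\sqrt n$. By Cauchy's estimates, the Taylor polynomial of $f$ of degree $n-1$ is within $2^{1-n}M$ of $f$ on the disk of radius $2$. This polynomial equals its own interpolant and has the same derivative at $0$ as $f$. Both bounds follow.
\end{proof}

\subsection{A hypercontractive inequality}

\begin{lemma}\label{lem:tensor}
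For $1\le i\le d$, let $\mathsf T_i$ be a linear map from $L^2$ of one probability space to $L^n$ of another, with $\mathsf T_i1=1$. Suppose that every $\psi$ with mean zero and unit norm satisfies $|\mathsf T_i\psi|\le\frac12n^{-3/2}$ pointwise and $|\E\,\mathsf T_i\psi|\le\frac1{2nd}$. Then, on the product spaces,
\[
\Big\|\Big(\bigotimes_i\mathsf T_i\Big)g-\E g\Big\|_{L^n}\le\frac3n\,\|g\|_{L^2}.
\]
\end{lemma}

\begin{proof}
For complex $|\omega|\le n$, put $\mathsf T_i^\omega\psi\defn\E\psi+\omega\mathsf T_i\psi_0$, where $\psi_0\defn\psi-\E\psi$. Every complex random variable $\chi$ satisfies $\|\chi\|_{L^n}^2\le|\E\chi|^2+(n-1)\|\chi-\E\chi\|_{L^n}^2$ \citep{ricard2016}. Therefore
\[
\|\mathsf T_i^\omega\psi\|_{L^n}^2\le\Big(|\E\psi|+\frac{\|\psi_0\|_{L^2}}{2d}\Big)^2+\|\psi_0\|_{L^2}^2\le\Big(1+\frac1{2d}\Big)^2\|\psi\|_{L^2}^2 .
\]
Since $n\ge2$, Minkowski's integral inequality shows that $L^2\to L^n$ norms are submultiplicative under tensor products \citep{beckner1975}. So $\bigotimes_i\mathsf T_i^\omega$ has norm at most $2$. The $L^n$-valued polynomial $\omega\mapsto(\bigotimes_i\mathsf T_i^\omega)g-\E g$ vanishes at $0$ and is bounded by $3\|g\|_{L^2}$ on $|\omega|\le n$. The Schwarz lemma at $\omega=1$ gives the claim.
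\end{proof}

\subsection{Score differences of Gaussian mixtures}

\begin{lemma}\label{lem:fisher}
Let $f_1$ and $f_2$ be the densities of $\xi_1+Z$ and $\xi_2+Z$, where $\xi_1,\xi_2$ are real random variables independent of $Z$. With $F\defn\log(f_2/f_1)$,
\[
\int\sqrt{f_1f_2}\,F'^2\le Cn^5\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2+e^{-cn}.
\]
\end{lemma}

\begin{proof}
Write $\E_{j,y}$ for expectation given $\xi_j+Z=y$. Call $y$ \emph{good} if $\E_{j,y}e^{Z^2/4}\le e^n$ for $j=1,2$. Put $\rho\defn1/(8\sqrt n)$, so that $\rho|Z|\le Z^2/(32n)+1/8$. For good $y$ and complex $|z|\le\rho$, Jensen's inequality gives
\[
\big|\E_{j,y}e^{-zZ}-1\big|\le\E_{j,y}e^{\rho|Z|}-1\le e^{1/4}-1<0.29 .
\]
We have $f_j(y+z)=f_j(y)e^{-z^2/2}\,\E_{j,y}e^{-zZ}$. So $F(y+z)$ is holomorphic and within $1$ of $F(y)$ on $|z|\le\rho$. Also $f_j(y)\le2f_j(y+z)$ for real $|z|\le\rho$.

Put $y_\ell\defn y+\rho x_\ell/4$. Lemma~\ref{lem:interp}, applied to $x\mapsto F(y+\rho x/4)$, gives
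\[
\big(\sqrt{f_1f_2}\,F'^2\big)(y)\le Cn^4\sum_{\ell=1}^n\big(\sqrt{f_1f_2}\,F^2\big)(y_\ell)+Cn^44^{-n}\sqrt{f_1f_2}\,(y).
\]
Since $(\sqrt{f_1}-\sqrt{f_2})^2=4\sqrt{f_1f_2}\sinh^2(F/4)\ge\frac14\sqrt{f_1f_2}\,F^2$, integrating proves the required bound over the good points.

Let $\cB$ be the set where the condition fails for $j=1$. By Markov's inequality, $\int_\cB f_1\le\sqrt2\,e^{-n}$. Put $s_j\defn f_j'/f_j=-\E_{j,y}Z$. Its moments under $f_j$ are at most those of $Z$, and $F'^2\le2(1+s_1^2)(1+s_2^2)$. Two applications of Cauchy--Schwarz give
\[
\int_\cB\sqrt{f_1f_2}\,F'^2\le2\Big(\int_\cB f_1(1+s_1^2)^2\Big)^{1/2}\Big(\int f_2(1+s_2^2)^2\Big)^{1/2}\le Ce^{-n/4}.
\]
The case $j=2$ is symmetric.
\end{proof}

\subsection{Truncating a posterior}

\begin{lemma}\label{lem:trunc}
Let $X$ be real, $Y_t=tX+B_t$ and $\cB\defn[Y_t/t-\sqrt{n/t},\ Y_t/t+\sqrt{n/t}]$. Let $\cF$ be a $\sigma$-field for which $Y_t$ is measurable, and put $\bar x\defn\E[X\mid\cF,X\in\cB]$. Then $t^2\,\E(\E[X\mid\cF]-\bar x)^4\le e^{-cn}$.
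\end{lemma}

\begin{proof}
We have $\E[X\mid\cF]-\bar x=\E[(X-\bar x)\mathbf 1\{X\notin\cB\}\mid\cF]$. The event $X\notin\cB$ is the event $B_t^2>nt$, and on it $|X-\bar x|\le2|B_t|/t$. By Jensen's inequality, the quantity to be bounded is at most $16\,\E[Z^4\mathbf 1\{Z^2>n\}]\le e^{-cn}$.
\end{proof}

\end{document}
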